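# Near-linear size approximate formulations for the metric cone in planar and bounded-genus graphs

Claude

*Autonomous unpublished manuscript*

#### Abstract

The metric cone $\operatorname{MET}(G)$ of a graph with $n$ nodes and $m$ edges consists of the nonnegative edge lengths for which every edge is a shortest path between its ends. It has an extended formulation of size $O(nm)$, which is quadratic for sparse graphs. We show that near-linear size suffices for planar graphs if an edge is allowed to exceed the distance between its ends by a factor $1+\varepsilon$. The formulation has size $n(\log n/\varepsilon)^{O(1)}$ and depends only on $G$ and $\varepsilon$, so it serves all objective functions at once. The same bound holds for graphs with no $K_5$ minor, where $\operatorname{MET}(G)$ is the cut cone. For graphs of bounded genus and for graphs with no $K_7$ minor we obtain size $n(\log n/\varepsilon)^{O(\log\log n)}$. Sparsity alone is not enough: some graphs of maximum degree three need $n^{2-o(1)}$ inequalities even if $1+\varepsilon$ is replaced by an arbitrary finite factor.

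KEY WORDS: metric cone, cut cone, extended formulation, planar graph, graph minor, multicommodity flow, graph partitioning.

## 1 Introduction

Throughout, $G=(V,E)$ is a simple undirected graph on $n$ nodes and $m$ edges. We write $x(F)=\sum_{e\in F}x_e$, and logarithms are in base 2. For $\alpha\ge1$, let $\operatorname{MET}_\alpha(G)$ be the set of nonnegative vectors $x\in\mathbb R^E$ such that

$$x_e\le \alpha\, x(P)\quad\text{for every edge $e$ and every path $P$ joining the ends of $e$.}\tag{1}$$

The *metric cone* is $\operatorname{MET}(G)=\operatorname{MET}_1(G)$. Its intersection with the unit cube is the standard relaxation for graph partitioning. Its dual cone describes the feasible multicommodity flow instances (Onaga and Kakusho (1971)). If $G$ has no $K_5$ minor, it equals the cone generated by the cuts of $G$ (Seymour (1981)).

System (1) can have exponentially many inequalities, but the triangle inequalities on $K_n$ give an extended formulation of size $O(n^3)$ (Barahona (1993)). Nguyen, Minoux and Nguyen (2017) proved that the $O(nm)$ triangles containing an edge of $G$ suffice, and they reached size $O(n)$ for series-parallel graphs. They asked whether the quadratic bound can be lowered for sparse graphs. They also asked which further classes, in particular of planar graphs, admit linear size.

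Separators give a partial answer. The recursion that Aprile et al. (2021) use for spanning trees adapts directly, and gives size $O(n^{3/2})$ in every proper minor-closed class. We know of no smaller formulation for planar graphs, even an approximate one.

Following the notion of approximate extended formulation in Braun et al. (2015), we call a linear system in $x$ and auxiliary variables an *$\alpha$-formulation* for $G$ if its projection $Q$ on $\mathbb R^E$ satisfies

$$\operatorname{MET}(G)\subseteq Q\subseteq \operatorname{MET}_\alpha(G).$$

Its *size* is the total number of variables, constraints and nonzero coefficients. If $x\in Q$ and $\bar x_e$ is the $x$-distance between the ends of $e$, then

$$\bar x\in\operatorname{MET}(G)\quad\text{and}\quad \bar x\le x\le\alpha\bar x .\tag{2}$$

The guarantee is therefore multiplicative in every coordinate.

Section 2 constructs two auxiliary polytopes. In Section 3 we use them to prove the main result: every planar graph has a $(1+\varepsilon)$-formulation of size $n(\log n/\varepsilon)^{O(1)}$. For any fixed genus the size is $n(\log n/\varepsilon)^{O(\log\log n)}$, which is $n^{1+o(1)}$ for fixed $\varepsilon$. Section 4 extends the first bound to $K_5$-minor-free graphs and the second to $K_7$-minor-free graphs, among other classes. It also derives consequences for partitioning and flows. Section 5 shows that no such saving exists for general graphs: at every density $m\ge n$, the bound $O(nm)$ is optimal in the worst case up to a factor $n^{o(1)}$, however large $\alpha$ is.

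Approximate distance oracles for planar graphs, such as that of Thorup (2004), choose separators and portals after seeing the edge lengths. In a formulation the lengths are variables, so these choices are not available. We keep instead, at each node, a short linear sketch of its distances to the boundary of a region. The sketch makes errors, but by linearity the error across an edge is proportional to the length of that edge.

Several ingredients come from earlier work.

- Replacing the outside of a region by its boundary distances is the dense distance graph technique of Fakcharoenphol and Rao (2006) and Borradaile et al. (2015).
- Lemma 3 expresses the non-crossing property behind multiple-source shortest paths (Klein (2005), Cabello et al. (2013)). Differences of distances to consecutive boundary nodes are used by Li and Parter (2019).
- Formulations were derived from communication protocols by Yannakakis (1991) and Faenza et al. (2015). Their protocols compute slacks exactly, or exactly in expectation, whereas ours are allowed to err.

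## 2 Small polytopes approximating intervals

Fix $k\ge2$ and $0<\eta\le1/2$. Let $\theta^s\in\mathbb R^k$ be the incidence vector of $\{1,\dots,s\}$, for $1\le s\le k$. Distances in $\mathbb R^k$ are taken in the maximum norm. A polytope in $\mathbb R^k$ has *order* at most $R$ if it can be written as

$$\{Wz:\ Az=h,\ z\ge0\},\tag{3}$$

where $A$ has at most $R$ rows and at most $R$ columns. The matrix $W$ will not appear in our formulations.

**Lemma 1** *There is a polytope $\Pi_1\subseteq[0,1]^k$ of order $(\log(2k)/\eta)^{O(1)}$ such that every vector $\theta^j-\theta^i$ with $i<j$ is within $\eta$ of $\Pi_1$.*

*Proof:* Two players with public coins can compare two $B$-bit integers, with error probability at most $\eta'$, by exchanging $O(\log(B/\eta'))$ bits (Nisan (1993)). Give $(i,j)$ to Alice and $a$ to Bob. With two comparisons they decide whether $i<a\le j$, with error probability at most $\eta/2$. As in Newman (1991), apply Hoeffding's inequality and a union bound over the at most $k^3$ inputs. This yields $N=O(\eta^{-2}\log k)$ settings of the coins such that, on each input, at most $\eta N$ of the resulting deterministic protocols err.

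Take a variable $z_\nu\ge0$ for each node $\nu$ of each of the $N$ protocol trees, and impose the following equations.

- Each root has value $1/N$.
- If Alice speaks at $\nu$, the values of its children sum to $z_\nu$.
- If Bob speaks at $\nu$, each child has value $z_\nu$.

Let $(Wz)_a$ be the sum of $z_\nu$ over the accepting leaves $\nu$ that are consistent with Bob's moves on input $a$. On the nodes consistent with these moves, $z$ is a flow of value $1/N$ in each tree. Hence $0\le(Wz)_a\le1$.

Given $(i,j)$, put $z_\nu=1/N$ on the nodes consistent with Alice's moves, and $z_\nu=0$ elsewhere. Then $(Wz)_a$ is the fraction of the protocols that accept, which is within $\eta$ of $(\theta^j-\theta^i)_a$. ∎

Containment in the cube will be enough for planar graphs. On other surfaces, every point of the polytope must be close to a convex combination of signed intervals. To enforce this we borrow from interactive proofs the device of merging two claims about a polynomial by restricting it to a line (see Goldwasser et al. (2015)).

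**Lemma 2** *There is a polytope $\Pi_2$ of order $(\log(2k)/\eta)^{O(\log\log(2k))}$ at Hausdorff distance at most $\eta$ from $\operatorname{conv}\{\theta^j-\theta^i:1\le i,j\le k\}$.*

*Proof:* It suffices to construct a polytope $\Pi$ of this order at Hausdorff distance at most $\eta/2$ from $\operatorname{conv}\{\theta^1,\dots,\theta^k\}$, and to take $\Pi_2=\Pi-\Pi$.

By enlarging $k$ and deleting the extra coordinates afterwards, we may assume that $k=2^B$ and $B=2^r$ with $r\ge1$. Identify the indices, in order, with the binary strings $a=a_1\dots a_B$ in lexicographic order. Let $\mathbb F$ be a smallest prime field with $|\mathbb F|\ge2B^2r/\eta$. List the points of $\{0,1\}^r\subseteq\mathbb F^r$ as $c_1,\dots,c_B$. Let $\lambda_j$ be the multilinear polynomial that equals 1 at $c_j$ and 0 at the other points of the list, and put

$$f_{a,j}=\sum_{i\le j}a_i\lambda_i\qquad(0\le j\le B).$$

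Consider a one-player game with $B$ rounds. Its state is a pair $(\rho,v)\in\mathbb F^r\times\mathbb F$, initially $(0,0)$. In round $j$, let $L(t)=(1-t)\rho+tc_j$. The player chooses a bit $\sigma_j$ and a univariate polynomial $\pi$ of degree at most $r$ with

$$\pi(0)=v+\sigma_j\lambda_j(\rho),\qquad \pi(1)=\sigma_j.$$

Then $t\in\mathbb F$ is drawn uniformly, and the new state is $(L(t),\pi(t))$.

The state after round $j$ *agrees* with $a$ if $v=f_{a,j}(\rho)$. The initial state agrees with every string. The string $a$ is *charged* in round $j$ if the state before that round agrees with $a$, $\sigma_j=0$ and $a_j=1$. A randomized strategy defines a vector $p\in\mathbb R^k$, where $p_a$ is 1 minus the expected number of charges to $a$. Let $\Pi$ be the set of these vectors.

For each round, state and move, take as a variable the probability of being in that state and making that move. These vectors $z$ are exactly the nonnegative solutions of the flow conservation equations of the game. The vector $p$ is linear in $z$, since the variables of the first round sum to 1. So $\Pi$ has order at most $2B|\mathbb F|^{2r}$, as required.

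Call $a$ *alive* after round $j$ if in every round $i\le j$ the player chose $\sigma_i=a_i$ and $\pi=f_{a,i}\circ L$. This move is legal whenever the state agrees with $a$, and the next state then agrees with $a$ too. An *accident* for $a$ is a round $i$ in which the polynomials $\pi$ and $f_{a,i}\circ L$ differ but take the same value at the drawn point $t$. Under any strategy, an accident for $a$ occurs with probability at most $Br/|\mathbb F|$.

Suppose that there is no accident for $a$ and that the state after round $j$ agrees with $a$. Then $\pi=f_{a,j}\circ L$ in round $j$. Evaluating at 1 gives $\sigma_j=a_j$. Evaluating at 0 then shows that the previous state agrees with $a$. By induction, $a$ is alive after round $j$. Thus, without an accident, the state agrees with $a$ exactly when $a$ is alive.

Let $j^*$ be the last round before which some string is alive, and let $s^*=\sigma_1\dots\sigma_{j^*}1\dots1$. Being alive after round $j-1$ depends only on the first $j-1$ bits. So for $j\le j^*$, the strings alive before round $j$ are exactly those that begin with $\sigma_1\dots\sigma_{j-1}$. Consequently, without an accident, $a$ is charged once if $a>s^*$ and never otherwise. In all cases it is charged at most $B$ times. Therefore

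$$|p_a-\mathbb E\,\theta^{s^*}_a|\le B^2r/|\mathbb F|\le\eta/2 .$$

So every $p\in\Pi$ is within $\eta/2$ of the convex hull. Conversely, a player who keeps a given string $s$ alive always has $s^*=s$, so $\theta^s$ is within $\eta/2$ of $\Pi$. ∎

## 3 Near-linear size formulations in planar and bounded-genus graphs

**Theorem 1** *Fix $\gamma\ge0$. Let $G$ have $n\ge4$ nodes and Euler genus at most $\gamma$, and let $0<\varepsilon\le1$. Then $G$ has a $(1+\varepsilon)$-formulation of size*

$$n(\log n/\varepsilon)^{O(1)}\ \text{ if }\gamma=0,\qquad n(\log n/\varepsilon)^{O(\log\log n)}\ \text{ if }\gamma>0 .$$

*The implied constants depend only on $\gamma$, and all constraints are homogeneous.*

The proof needs four lemmas. Put $c=2\gamma+2$. A *disc instance* is a connected graph $\Gamma$ with nonnegative edge lengths, embedded in a surface of Euler genus at most $\gamma$, together with distinct nodes $s_1,\dots,s_k$, $k\ge2$, called terminals. The terminals lie in this cyclic order on the boundary of a closed disc that is otherwise disjoint from $\Gamma$. With $s_0=s_k$, define for each node $v$ a vector $\Psi(v)\in\mathbb R^k$ by

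$$\Psi(v)_a=\operatorname{dist}_\Gamma(s_a,v)-\operatorname{dist}_\Gamma(s_{a-1},v).$$

**Lemma 3** *In a disc instance, $\|\Psi(u)-\Psi(v)\|_1\le2c\operatorname{dist}_\Gamma(u,v)$ for all nodes $u,v$.*

*Proof:* Let $\delta=\operatorname{dist}_\Gamma(u,v)$ and $g(w)=\operatorname{dist}_\Gamma(w,u)-\operatorname{dist}_\Gamma(w,v)$, so that $|g(w)|\le\delta$. For $-\delta<\tau<\delta$, let $X=\{w:g(w)<\tau\}$ and let $Y$ be its complement. The function $g$ does not increase along a shortest path towards $u$, and does not decrease along a shortest path towards $v$. Hence $X$ and $Y$ are both connected.

Let $t(\tau)$ be the number of indices $a$ for which exactly one of $s_{a-1},s_a$ is in $X$. For each such $a$, place a new node on the boundary arc from $s_{a-1}$ to $s_a$. Join it to these two terminals and to one new node at the centre of the disc. Contracting $X$ and $Y$ gives a copy of $K_{3,t(\tau)}$ in the surface. Euler's formula for bipartite graphs yields $3t(\tau)\le2(t(\tau)+1+\gamma)$, that is, $t(\tau)\le c$. Therefore

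$$\|\Psi(u)-\Psi(v)\|_1=\sum_{a}|g(s_a)-g(s_{a-1})|=\int_{-\delta}^{\delta}t(\tau)\,d\tau\le2c\delta .\qquad∎$$

We now define the basic block of the formulation. Let $0<\eta\le1/(3c)$ and $\kappa=(1+c\eta)/(1-c\eta)$. Take the polytope $\Pi_1$ if $\gamma=0$ and $\Pi_2$ otherwise, written as in (3) with order $R$. For $i<j$, fix $z^{ij}\ge0$ such that $Az^{ij}=h$ and $Wz^{ij}$ is within $\eta$ of $\theta^j-\theta^i$.

Let $H$ be a multigraph with terminals $s_1,\dots,s_k$, in which each edge $f$ carries a length variable $l_f$. The system $S(H)$ has output variables $d_{ij}$ for $i<j$. It also has a vector of variables $y(v)$ for each node $v$, and a vector of variables $\mu_{f,u,v}$ for each edge $f$ and each ordering $(u,v)$ of its ends. Its constraints are

$$A^{\mathsf T}\mu_{f,u,v}\ge y(u)-y(v),\qquad h^{\mathsf T}\mu_{f,u,v}\le2(1+c\eta)\,l_f,\tag{4}$$

$$2(1-c\eta)\,d_{ij}\le\langle z^{ij},\,y(s_i)-y(s_j)\rangle .\tag{5}$$

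The size of $S(H)$ is $O\big(R^2(|V(H)|+|E(H)|+k^2)\big)$. By comparison, one potential per terminal would cost about $k|E(H)|$ constraints.

**Lemma 4** *(i) Every solution of $S(H)$ satisfies $d_{ij}\le\kappa\,l(P)$ for every path $P$ from $s_i$ to $s_j$ in $H$.*

*(ii) Let $\Gamma$ be a disc instance with the same terminals and with $V(H)\subseteq V(\Gamma)$. Suppose that $l_f\ge\operatorname{dist}_\Gamma(u,v)$ for every edge $f=uv$ of $H$. Then $S(H)$ has a solution with these lengths in which $d_{ij}=\operatorname{dist}_\Gamma(s_i,s_j)$ for all $i<j$.*

*Proof:* (i) Multiplying the first part of (4) by $z^{ij}$ gives $\langle z^{ij},y(u)-y(v)\rangle\le2(1+c\eta)l_f$. Sum this along $P$ and use (5).

(ii) Put $y(v)=W^{\mathsf T}\Psi(v)$. For nodes $u,v$, let $q=\Psi(u)-\Psi(v)$, and define $\delta$ and $g$ as in the proof of Lemma 3. Then

$$\sum_aq_a=0,\qquad\|q\|_1\le2c\delta,\qquad\langle\theta^j-\theta^i,q\rangle=g(s_j)-g(s_i)\le2\delta\quad\text{for all } i,j.$$

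If $\gamma=0$, then $c=2$, and every $p\in\Pi_1\subseteq[0,1]^k$ satisfies $\langle p,q\rangle\le\|q\|_1/2\le2\delta$. If $\gamma>0$, every $p\in\Pi_2$ satisfies $\langle p,q\rangle\le2\delta+\eta\|q\|_1$. In both cases

$$\max\{\langle z,y(u)-y(v)\rangle:Az=h,\ z\ge0\}\le2(1+c\eta)\delta .$$

Linear programming duality now provides vectors $\mu_{f,u,v}$ satisfying (4).

For $u=s_i$ and $v=s_j$ we have $g(s_j)-g(s_i)=2\delta$. Hence $\langle Wz^{ij},q\rangle\ge2\delta-2c\eta\delta$, which is (5). ∎

The blocks will be arranged along a recursive partition into connected sets. Connectivity is what places the boundary of each set on a single disc.

**Lemma 5** *Let $J$ be a connected graph with $N\ge2$ nodes, maximum degree at most 3 and treewidth $w$. Its nodes can be partitioned into at most four connected sets, each of size at most $2N/3$, with at most $3(w+1)$ edges between different sets.*

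*Proof:* Call a nonempty connected set $X$ *central* if every component of $J-X$ has fewer than $N/3$ nodes. Any two central sets $X,X'$ intersect. Otherwise $X'$ lies in a component of $J-X$, and the complement of that component is connected, avoids $X'$ and has more than $2N/3$ nodes.

By the Helly property of subtrees, some bag $Z$ of an optimal tree decomposition meets every central set. Call the single nodes of $Z$ and the components of $J-Z$ *cells*. At most $3(w+1)$ edges join different cells. We are done if $V(J)$ splits into two connected unions of cells, each of size at most $2N/3$. Assume that no such balanced split exists.

Choose a minimal connected union of cells $X$ such that $|X|>2N/3$ and $Y=V(J)\setminus X$ is connected or empty. Choose a cell $C\subseteq X$, adjacent to $Y$ if $Y\ne\emptyset$. Let $K$ be a component of $J[X\setminus C]$.

The complement of $K$ is connected. By minimality $|K|\le2N/3$, and since there is no balanced split, $|K|<N/3$. Suppose that $K$ is adjacent to $Y$. Then $X\setminus K$ and $Y\cup K$ are connected, and $|Y\cup K|<2N/3$. This forces $|X\setminus K|>2N/3$, contrary to minimality.

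So the components of $J-C$ are the sets $K$ and, if it is nonempty, $Y$. Thus $C$ is central. It therefore meets $Z$ and is a single node. This node and the at most three components of $J-C$ form the partition. ∎

**Lemma 6** *If $G$ is a minor of $G^+$, then an $\alpha$-formulation for $G^+$ becomes one for $G$ after setting some edge variables to zero and treating others as auxiliary.*

*Proof:* Represent the nodes of $G$ by disjoint trees in $G^+$, and the edges of $G$ by edges between these trees. Set the variables of the tree edges to zero. Paths of $G$ lift to paths of the same length, so (1) holds for $G$.

Conversely, let $x\in\operatorname{MET}(G)$. Give length 0 to the tree edges, length $x_e$ to the edge representing $e$, and length $\max_ex_e$ to all other edges of $G^+$. The resulting distances define a point of $\operatorname{MET}(G^+)$ that extends $x$ and vanishes on the tree edges. ∎

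*Proof of Theorem 1:* Replace each node of degree more than 3 by a path, following the order of its edges in the embedding. This gives a graph in the same surface with maximum degree at most 3 and $O(n)$ nodes, of which $G$ is a minor. By Lemma 6, and treating components separately, we may assume that $G$ is connected and has maximum degree at most 3.

*The decomposition.* Apply Lemma 5 recursively, starting from $V$ and ending at single nodes. We obtain a rooted tree of connected sets, of depth $D=O(\log n)$, in which each set has at most four children.

Write $\partial U$ for the set of edges with exactly one end in $U$. The graph $G[U]$ has treewidth $O(\sqrt{|U|})$, as does every graph excluding a fixed minor (Alon et al. (1990)). So for some constant $C_0$, the children $U'$ of $U$ satisfy

$$\sum_{U'}|\partial U'|\le|\partial U|+C_0\sqrt{|U|}.$$

Let $b_i$ be the square root of the sum of $|\partial U|^2$ over the sets $U$ at depth $i$. Then $b_0=0$, and Minkowski's inequality gives $b_{i+1}\le b_i+C_0\sqrt n$. Hence

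$$\sum_U\big(|U|+|\partial U|^2\big)=O(n\log^3n).\tag{6}$$

*The variables.* For a set $U$ of the tree, define its *exterior* $\Gamma(U)$ as follows. Delete $U$ and the edges inside $U$. Keep each $e\in\partial U$ as a pendant edge, replacing its end in $U$ by a new terminal $e_U$. Edges have lengths $x$.

A thin closed neighbourhood of a spanning tree of $G[U]$ is a disc, and each edge of $\partial U$ crosses its boundary once. So every component of $\Gamma(U)$ with at least two terminals is a disc instance.

Introduce a variable $d^U_{ef}$ for each unordered pair of distinct edges $e,f\in\partial U$ whose terminals lie in the same component of $\Gamma(U)$. Its *intended value* is the distance between $e_U$ and $f_U$ in $\Gamma(U)$. The root $V$ has no such variables.

*The constraints.* Let $U'$ be a child of $U$. The multigraph $H(U')$ has as its nodes $U\setminus U'$ and the terminals of $\Gamma(U')$. It has two kinds of edges.

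- Each edge $e$ of $G[U]$ that is not inside $U'$ appears as it does in $\Gamma(U')$, with length $x_e$.
- Each variable $d^U_{ef}$ is the length of an edge joining the ends of $e$ and $f$ in $U$. If the end of $e$ lies in $U'$, it is replaced by the terminal $e_{U'}$, and likewise for $f$. Loops are omitted.

Take a path of $\Gamma(U')$ between two nodes of $H(U')$, and cut it at all nodes of $H(U')$. Each piece is an edge of the first kind or corresponds to a path between two terminals of $\Gamma(U)$. Conversely, every such path of $\Gamma(U)$ gives a walk in $\Gamma(U')$. Therefore:

$(*)$ With the intended values, distances in $H(U')$ equal distances in $\Gamma(U')$, including infinite ones.

Set $\eta=\varepsilon/(12cD)$. The formulation consists of the constraints $x\ge0$, the systems $S(H)$ for every component $H$ of every $H(U')$ that has at least two terminals, and the inequalities

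$$2x_e\le d^{\{u\}}_{ef},\qquad 2x_f\le d^{\{u\}}_{ef}\qquad\text{for all variables $d^{\{u\}}_{ef}$ at the leaves.}\tag{7}$$

In $S(H)$, the terminals are taken in their cyclic order around the disc, and the outputs are the variables $d^{U'}_{ef}$.

The graph $H(U')$ has $O(|U|+|\partial U|^2)$ nodes and edges. By (6), the total size is $O(R^2n\log^3n)$, where $R$ is the largest order of a polytope used. Lemmas 1 and 2 give the stated bounds.

*The projection contains $\operatorname{MET}(G)$.* Let $x\in\operatorname{MET}(G)$, and give every $d^U_{ef}$ its intended value. By $(*)$ and Lemma 4(ii), all systems $S(H)$ can be satisfied. The intended value of $d^{\{u\}}_{ef}$ is the length of a shortest cycle through $e$ and $f$, so (7) holds.

*The projection lies in $\operatorname{MET}_{1+\varepsilon}(G)$.* Take any solution. By $(*)$, Lemma 4(i) and induction, a variable $d^U_{ef}$ at depth $i$ is at most $\kappa^i$ times its intended value. Moreover

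$$\kappa^D\le(1+3c\eta)^D\le \exp(\varepsilon/4)\le1+\varepsilon/3.$$

Let $e=uv$, let $P$ be a path from $u$ to $v$ other than $e$, and let $f$ be its first edge. Then (7) gives

$$2x_e\le(1+\varepsilon/3)\,(x_e+x(P)).$$

Hence $x_e\le\frac{3+\varepsilon}{3-\varepsilon}\,x(P)\le(1+\varepsilon)\,x(P)$. ∎

## 4 Near-linear size formulations in further minor-closed classes

In a tree decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is the subgraph that it induces, with each of its adhesion sets completed to a clique.

**Theorem 2** *Fix $\gamma$ and $t$. Suppose that $G$ has a tree decomposition with adhesion sets of size at most $t$, in which every torso has Euler genus at most $\gamma$ after the deletion of at most $t$ nodes. Then the conclusion of Theorem 1 holds for $G$, with constants depending on $\gamma$ and $t$.*

*Proof:* For a node $r$ of a graph $J$, the *rooted system* has a variable $p_v$ for each node $v$, and the constraints

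$$p_r=0,\qquad|p_u-p_v|\le x_{uv}\le p_u+p_v\quad(uv\in E(J)).$$

These are the homogeneous triangle inequalities of Nguyen, Minoux and Nguyen (2017) with third node $r$. Every $x\in\operatorname{MET}(J)$ extends to a solution: let $p_v$ be the distance from $r$ to $v$, truncated at $\max_ex_e$. Every solution satisfies $x_e\le x(P)$ whenever $P$ joins the ends of $e$ and contains $r$.

Merging a bag into an adjacent bag that contains it enlarges no torso. We may therefore assume that there are at most $n$ bags, of total size $O(n)$. Each torso has linearly many edges. By Lemma 6 we may also assume that all adhesion sets are cliques of $G$, so that the torso of a bag $X$ is $G[X]$.

Root the decomposition. Let $S_X$ be the intersection of $X$ with its parent, and let it be empty at the root. For each bag with children, call one child with the most descendants *heavy*. Let $\lambda(X)$ be the number of steps to non-heavy children on the way from the root to $X$. Then $\lambda(X)\le\log n$.

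Put $\alpha=1+\varepsilon/(2+2\log n)$. Impose $x\ge0$ and, for each bag $X$ with deleted set $A_X$, the following constraints:

- the $\alpha$-formulation of Theorem 1 for $G[X\setminus A_X]$;
- the rooted system in $G[X]$ for each node of $A_X\cup S_X\cup S_Y$, where $Y$ is the heavy child of $X$, if there is one.

This system has the required size, and every $x\in\operatorname{MET}(G)$ extends to a solution. For an edge $e$ and a path $P$ of $G[X]$ with the same ends, every solution satisfies

$$x_e\le\alpha\,x(P),\qquad\text{and}\quad x_e\le x(P)\ \text{ if $e$ lies in $S_X$ or in $S_Y$.}\tag{8}$$

We first show that a path between distinct nodes $a,b\in S_X$ that uses only nodes of $X$ and of its descendants has length at least $x_{ab}$. Use induction from the leaves, and cut the path at the nodes of $X$. Each piece that is not a single edge runs through the subtree of one child $X'$ and has its ends in $S_{X'}$. Replacing the piece by the edge between its ends does not increase the length. Now apply (8).

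Next we show, by induction from the root, that $x_e\le\alpha^{\lambda(X)}x(P)$ for every edge $e$ in $S_X$ and every path $P$ of $G$ joining its ends. At the root there is nothing to prove. Assume the statement for $X$, and let $P$ be any path of $G$ between two nodes of $X$. Cut $P$ at the nodes of $X$. Each piece is an edge, or runs through the subtree of a child, or has both ends in $S_X$. Replacing every piece by an edge therefore gives a path of $G[X]$ of length at most $\alpha^{\lambda(X)}x(P)$. By (8), the statement follows for each child of $X$.

The same replacement shows that $x_e\le\alpha^{\lambda(X)+1}x(P)$ for every edge $e$ of $G[X]$ and every path $P$ of $G$ joining its ends. Finally, $\alpha^{1+\log n}\le \exp(\varepsilon/2)\le1+\varepsilon$. ∎

The *shallow vortex grid* of order $k$ is built from the Cartesian product of a cycle $u_1\dots u_{4k}$ and a path on $k$ nodes. On the first copy of the cycle, one adds the edges $u_{4i-3}u_{4i-1}$ and $u_{4i-2}u_{4i}$ for $1\le i\le k$.

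**Corollary 1** *Let $n\ge4$ and $0<\varepsilon\le1$. Graphs with no $K_5$ minor have $(1+\varepsilon)$-formulations of size $n(\log n/\varepsilon)^{O(1)}$. If $F$ is a fixed minor of a shallow vortex grid, for example $F=K_7$, then graphs with no $F$ minor have $(1+\varepsilon)$-formulations of size $n(\log n/\varepsilon)^{O(\log\log n)}$.*

*Proof:* By Wagner (1937), a graph with no $K_5$ minor has a tree decomposition with adhesion sets of size at most 3, whose torsos are planar or have at most eight nodes. So Theorem 2 applies with $\gamma=0$. Thilikos and Wiederrecht (2024, Theorem 7) prove that graphs with no $F$ minor satisfy the hypothesis of Theorem 2, with $\gamma$ and $t$ depending only on $F$. They also show that $K_7$ is a minor of a shallow vortex grid. ∎

**Corollary 2** *Let $G$ satisfy the hypothesis of Theorem 2, let $Q$ be the projection of its $(1+\varepsilon)$-formulation, and let $E$ be partitioned into $E^+$ and $E^-$.*

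*(i) The sets $Q$ and $\operatorname{MET}(G)$ have the same $0/1$ points. For all weights $w\ge0$, the minimum of the partitioning objective*

$$\sum_{e\in E^+}w_ex_e+\sum_{e\in E^-}w_e(1-x_e)$$

*over $Q\cap[0,1]^E$ is within a factor $1+\varepsilon$ of its minimum over $\operatorname{MET}(G)\cap[0,1]^E$.*

*(ii) Let the capacities $u\ge0$ on $E^+$ and the demands $b\ge0$ on $E^-$ be variables. There is a linear system, satisfying the size bound of Theorem 2, that admits $(u,b)$ only if $b$ can be routed fractionally within $u$, and that admits $(u,b)$ whenever $(1+\varepsilon)b$ can be routed.*

*Proof:* (i) For $x\in Q\cap[0,1]^E$, put $x'_e=\min\{1,(1+\varepsilon)\bar x_e\}$. By (2), $x'\in\operatorname{MET}(G)$ and $x\le x'\le(1+\varepsilon)x$. So $x'$ costs at most $1+\varepsilon$ times as much as $x$, and $x'=x$ if $x$ is a $0/1$ vector.

(ii) The demands can be routed if and only if $(u,-b)$ lies in the dual cone of $\operatorname{MET}(G)$. Our system is homogeneous, so Farkas' lemma gives a formulation of the dual cone $Q^*$ of the same size, up to a constant factor. Clearly $Q^*\subseteq\operatorname{MET}(G)^*$. If $(1+\varepsilon)b$ can be routed and $x\in Q$, then (2) gives $u\cdot x\ge u\cdot\bar x\ge(1+\varepsilon)\,b\cdot\bar x\ge b\cdot x$. Hence $(u,-b)\in Q^*$. ∎

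Note that in (ii) the hypothesis concerns the supply and demand edges together.

## 5 An $n^{1-o(1)}m$ lower bound for general graphs

**Theorem 3** *For all sufficiently large $n$ and all $m$ with $n\le m\le\binom n2$, there is a graph with $n$ nodes and $m$ edges for which every $\alpha$-formulation, for every finite $\alpha$, has at least $nm\,2^{-O(\log^{2/3}n)}$ inequalities. There are also graphs with $O(n)$ nodes and maximum degree 3 that require $n^2\,2^{-O(\log^{2/3}n)}$ inequalities. The constants do not depend on $\alpha$.*

The graphs are a variant of the layered graphs that Lincoln et al. (2018) use for conditional lower bounds on running time. The proof combines the sunflower approximation of Razborov (1985) with a count of sign patterns.

Let $d,q,\ell\ge1$ be integers, and put $L=6\ell$ and $N=dq^\ell$. The graph $G(d,q,\ell)$ has layers indexed by $\mathbb Z_L$, each a copy of $\mathbb Z_d\times\mathbb Z_q^\ell$. Divide the layers into three arcs $I_t=\{2(t-1)\ell,\dots,2t\ell-1\}$, for $t=1,2,3$.

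Each choice of $(a_1,a_2,a_3)\in\mathbb Z_d^3$ and of a cyclic word $w\in\mathbb Z_q^{L}$ defines a cycle $C$. Its node in layer $j\in I_t$ is $(a_t,w_j,\dots,w_{j+\ell-1})$. The graph is the union of these cycles, so it has $LN$ nodes and at most $LNdq$ edges. Below, "cycle" means one of these cycles; there are at most $N^6$ of them. Let $C_t$ be the set of nodes of $C$ in the arc $I_t$, and let $e_C$ be the edge of $C$ between $C_3$ and $C_1$. Put

$$\beta=2^{-L-4},\qquad p=\lceil2^L(9\ln N+L+3)\rceil,\qquad M=(L+1)!\,p^L .$$

**Lemma 7** *If $N\ge\beta^{-3}$, then every $\alpha$-formulation for $G(d,q,\ell)$ has more than $\beta^5N^2d/M$ inequalities.*

*Proof:* Suppose that a formulation has $r$ inequalities and that $\xi=rM/(N^2d)\le\beta^5$. In particular, $r\le N^3$.

For each $0/1$ colouring $z$ of the nodes, fix a solution that projects to the cut vector $x^z$. Let $b_i(z)\ge0$ be the slack of inequality $i$ at this solution. By Farkas' lemma, there are $\mu_{C,i}\ge0$ such that

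$$\alpha\,x^z(C\setminus e_C)-x^z_{e_C}=\sum_i\mu_{C,i}\,b_i(z)\quad\text{for all $C$ and $z$.}\tag{9}$$

There is no constant term, because the left side vanishes for a constant colouring. If $\mu_{C,i}>0$, then $b_i(z)=0$ whenever $z$ is constant on $C$.

*Cores.* For each $i$, start with the family of node sets of the cycles $C$ with $\mu_{C,i}>0$. As long as the family contains $p$ sets whose pairwise intersections all equal one set $K$, replace these $p$ sets by $K$. Call the final sets the *cores* of $i$. By the sunflower lemma of Erdős and Rado (1960), each $i$ has at most $M$ cores. If $\mu_{C,i}>0$, then $C$ contains a core of $i$; fix one and call it $K_{C,i}$.

Call $z$ *bad* if, in some replacement, it is constant on $K$ but on none of the $p$ sets. These sets are disjoint outside $K$, and there are at most $N^9$ replacements in all. So a uniformly random $z$ is bad with probability at most $N^9\exp(-p2^{-L})\le2\beta$. By induction on the replacements, if $z$ is not bad and is constant on a core of $i$, then $b_i(z)=0$.

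A set that meets all three arcs has two nodes in layers at cyclic distance at least $\ell$. Containing it therefore fixes $a_1,a_2,a_3$ and at least $2\ell$ letters of $w$. So a uniformly random cycle contains it with probability at most $1/(N^2d)$. Hence, with probability at least $1-\xi$, no $K_{C,i}$ meets all three arcs. Call such a cycle *regular*.

*Three colour patterns.* Let $g^C_{12}(z)$ be the sum of the terms on the right of (9) whose core $K_{C,i}$ meets $C_1$ and $C_2$ but not $C_3$. Define $g^C_{23}$ in the same way.

If $z$ has colours $(0,1,1)$ or $(1,1,0)$ on $(C_1,C_2,C_3)$, then the left side of (9) is $\alpha-1$. Both $g^C_{12}(z)$ and $g^C_{23}(z)$ are then less than $\alpha$. If $z$ has colours $(0,1,0)$, $z$ is not bad and $C$ is regular, then $g^C_{12}(z)+g^C_{23}(z)=2\alpha$.

Choose $C$ and $z$ uniformly and independently. Let $\mathcal E_{12}$ be the event that $z$ is 0 on $C_1$, is 1 on $C_2$, and satisfies $g^C_{12}(z)\ge\alpha$. Let $\mathcal E_{23}$ be the event that $z$ is 1 on $C_2$, is 0 on $C_3$, and satisfies $g^C_{23}(z)\ge\alpha$. The pattern $(0,1,0)$ has probability $16\beta$, so

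$$\Pr(\mathcal E_{12})+\Pr(\mathcal E_{23})\ge16\beta(1-\xi)-2\beta>6\beta .\tag{10}$$

We will show that $\Pr(\mathcal E_{12})\le3\beta$. Rotating the layers by $2\ell$ and using the pattern $(1,1,0)$ gives the same bound for $\mathcal E_{23}$, which contradicts (10).

*Bundles.* Let $(a,u)\in\mathbb Z_d\times\mathbb Z_q^\ell$ act on the cycles by adding $a$ to $a_3$, and $u_{j\bmod\ell}$ to $w_j$ for $4\ell\le j<7\ell$, with $j$ read modulo $L$. Call the orbits *bundles*. A bundle has $N$ cycles, and their sets $C_3$ are pairwise disjoint. Its cycles share their nodes in the layers $\ell,\dots,3\ell$.

Consider a core with nodes in layers $j_1\in I_1$ and $j_2\in I_2$. We claim that a random bundle has a cycle containing this core with probability at most $1/(dN)$.

- If $j_2-j_1<\ell$, then both layers are shared, and the probability is at most $d^{-2}q^{-\ell}$.
- Otherwise a random cycle contains both nodes with probability $d^{-2}q^{-2\ell}$, and only the $q^\ell$ choices of $u$ affect these layers.

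Let $D$ be the number of indices $i$ that occur in $g^C_{12}$ for some cycle $C$ of the bundle. The claim gives $\mathbb E D\le rM/(dN)=\xi N$. So $D\le\beta^4N$ for all but a fraction $\beta$ of the bundles.

Fix such a bundle, and fix $z$ on the layers of $I_1\cup I_2$. Let $T(z)$ be the set of cycles of the bundle for which $\mathcal E_{12}$ holds. It is determined by $N$ linear threshold conditions on $D$ real numbers $b_i(z)$. By the standard bound on the number of cells of a hyperplane arrangement, the number of possible sets $T(z)$ is at most

$$\sum_{j\le D}\binom Nj\le(\mathrm e/\beta^4)^{\beta^4N}\le\exp(2\beta^2N).$$

If $C\in T(z)$, then $z$ is not identically 1 on $C_3$, because the pattern $(0,1,1)$ forces $g^C_{12}(z)<\alpha$. The sets $C_3$ are disjoint. So a given set of at least $\beta N$ cycles equals $T(z)$ with probability at most $(1-2^{-L})^{\beta N}\le\exp(-16\beta^2N)$. Therefore

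$$\Pr(|T(z)|\ge\beta N)\le\exp(-14\beta^2N)\le\beta,$$

where we used $N\ge\beta^{-3}$. It follows that $\mathbb E|T(z)|\le2\beta N$. Adding the excluded bundles gives $\Pr(\mathcal E_{12})\le3\beta$. ∎

*Proof of Theorem 3:* Choose

$$\ell=\lceil\log^{1/3}n\rceil,\quad N_0=\frac{n}{Ln^{1/\ell}},\quad d=\max\{1,\lfloor mN_0/n^2\rfloor\},\quad q=\lfloor(N_0/d)^{1/\ell}\rfloor .$$

For large $n$ we have

$$1\le q\le n^{1/\ell},\qquad 2^{-\ell}N_0\le N\le N_0,\qquad mN_0/(2n^2)\le d\le m/n,\qquad N\ge\beta^{-3}.$$

So $G(d,q,\ell)$ has at most $n$ nodes and at most $nd\le m$ edges. Each of $n/N$, $1/\beta$ and $M$ is $2^{O(\log^{2/3}n)}$, and Lemma 7 gives the stated bound. By Lemma 6, the bound persists when nodes and edges are added to reach exactly $n$ and $m$.

For $m=n$, the graph is a minor of a graph with maximum degree 3 and $O(n)$ nodes. Lemma 6 then gives the second statement. ∎

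## 6 Conclusions

For planar graphs, one linear system of near-linear size describes the metric cone to within a factor $1+\varepsilon$ in every coordinate. For fixed $\varepsilon$, size $n^{1+o(1)}$ also suffices for bounded genus and for every class excluding a minor of a shallow vortex grid. For general graphs, the $O(nm)$ formulation of Nguyen, Minoux and Nguyen (2017) cannot be improved by more than a factor $n^{o(1)}$, whatever finite loss is accepted.

The upper bounds are approximate. They concern the cone and its intersection with the unit cube, and they do not enforce the non-homogeneous cycle inequalities of the metric polytope. They are also asymptotic: we have not optimized the exponents, and we make no claim about instances of practical size.

Two questions remain. The first is whether size $n^{1+o(1)}$ is possible in every proper minor-closed class. The obstacle is that Lemma 3 does not extend to graphs with vortices. The second is whether Lemma 2 holds with order $(\log(2k)/\eta)^{O(1)}$. This would give the planar bound for all the classes of Theorem 2.
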